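# Optimal Test Sets and Best Constants for Local Weak Sharp Minima with Super-Regular Solution Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local weak sharp minima of inf-differentiable functions on $\mathbb R^n$ are characterized by normal and tangent cone conditions that hold, with a common constant, at all nearby solutions. We determine at which solutions the limiting normal cone condition has to be verified. Suppose that the solution set is closed and super-regular at the reference point, which is necessary for weak sharpness, and that its tangent cone there has dimension greater than $\ell\ge1$. A set is a valid test set for all such problems if and only if, near the reference point, it is dense in every $\ell$-dimensional Lipschitz graph that is strictly differentiable at this point. Such a set can be Lebesgue null or totally disconnected. For each such tangent cone we also find the best constant, uniform over these sets, in the resulting estimate of the modulus of weak sharpness. The results are applied to semi-infinite programs and complementarity problems.

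**Key words.** local weak sharp minima, inf-differentiability, super-regular sets, normal cones, test sets, semi-infinite optimization.

**AMS subject classifications.** 49J52, 90C26, 90C34.

## 1 Introduction

This paper studies how much first-order information on a solution set is needed to certify a local weak sharp minimum.

Let $f\colon\mathbb R^n\to\overline{\mathbb R}:=\mathbb R\cup\{\infty\}$ be finite at $x$, and let $S$ be a closed set with $x\in S\subset L_f(x):=\{z\mid f(z)=f(x)\}$. We call $x$ a *local weak sharp minimum* of $f$ (relative to $S$) if there are $\eta,\delta>0$ with

$$\eta\operatorname{dist}(z,S)\le f(z)-f(x)\quad\text{for all } z\in B(x,\delta).\tag{1.1}$$

The usual notion corresponds to $S=L_f(x)$, and (1.1) forces these two sets to agree near $x$. Property (1.1) says that the *modulus*

$$\operatorname{wsm}(f):=\liminf_{z\to x,\ z\notin S}\frac{f(z)-f(x)}{\operatorname{dist}(z,S)}$$

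is positive.

For convex functions, Burke and Ferris [3] and Burke and Deng [2] characterized weak sharpness by *primal* conditions on tangent cones and *dual* conditions on normal cones. Zheng and Yang [20] treated smooth semi-infinite programs. Mordukhovich, Xiu, and Zhou [11, Theorems 4.1–4.4] obtained such criteria for Lipschitzian, regular, inf-differentiable functions. A typical one is

$$N_S(u)\cap\eta B\subset\partial f(u)\quad\text{for all } u\in S\cap B(x,\delta).\tag{1.2}$$

Their *mixed* criteria exempt the single point $u=x$, at the price of a qualitative condition there.

Other work has enlarged the class of functions. Zheng and Ng [19] studied subsmooth infinite programs, and Meng and Yang [10] unified conditions imposed on the boundary of $S$. Wei, Théra, and Yao gave primal criteria with exact moduli for lower semicontinuous functions under Shapiro's contact property [16], and dual criteria for convex-composite functions [17]. To our knowledge, the local criteria of type (1.2) in this literature examine every nearby boundary point of $S$, except possibly $x$. Results of a different kind compute the modulus from subgradients outside $S$ [9], or reduce global convex error bounds to recession cores [18].

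We ask for which sets $U\subset\mathbb R^n$ it suffices to verify (1.2) on $S\cap U$, and how much of the modulus is then lost. For inf-differentiable functions, (1.1) implies that $S$ is super-regular at $x$ in the sense of Lewis, Luke, and Malick [8]. This condition involves $S$ alone and holds for all convex, prox-regular, and amenable sets. For inf-differentiable $f$ and super-regular $S$ with $\dim T_S(x)>\ell\ge1$, we answer both questions.

- The test suffices whenever $U$ is *$\ell$-dense* at $x$ in the sense of Definition 3.1 (Theorem 4.2). Neither Lipschitz continuity nor regularity of $f$ is needed if limiting subgradients are taken along $S$.
- If $U$ is not $\ell$-dense, the test gives a wrong answer for some Lipschitzian function of this class (Theorem 4.5).
- If the test holds with constant $\eta$ on an $\ell$-dense set, then $\operatorname{wsm}(f)\ge\sigma_\ell(T_S(x))\,\eta$. The factor is defined by convex geometry and is best possible for every such tangent cone other than $\mathbb R^n$ (Theorem 4.6).

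The cone criteria of [11] follow as special cases. In particular, the condition at $x$ in the mixed criteria is redundant unless $T_S(x)$ lies in a ray (Theorem 4.4).

Section 2 fixes the tools. Section 3 introduces $\ell$-dense sets and proves the geometric result on which the paper rests. Section 4 contains the characterizations and their optimality. Section 5 treats semi-infinite problems, and Section 6 records what is left open.

## 2 Preliminaries from Variational Analysis

Our notation follows [11, 15]. The closed unit ball is $B$, the projection onto $A$ is $P_A$, and the polar of a cone $K$ is $K^\circ$. The dimension of a cone is that of its span. We write $T_S,\widehat T_S$ for the contingent and Clarke tangent cones, and $\widehat N_S,N_S,\overline N_S$ for the Fréchet, limiting, and Clarke normal cones. The following facts hold for closed $S$.

**(P1)** The graph of $N_S$ is closed, and $z-p\in\widehat N_S(p)$ for $p\in P_S(z)$. Also $\widehat N_S=T_S^\circ$, $\widehat T_S=N_S^\circ$, and $\overline N_S=\widehat T_S^\circ$. If $N_S(u)=\widehat N_S(u)$, then $T_S(u)=\widehat T_S(u)$ is convex [15, Chapter 6].

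**(P2)** Let $g$ be smooth near $u$ and $\beta\ge0$. If $u$ locally minimizes $g+\beta\|\cdot-p\|$ over $S$, then $-\nabla g(u)\in N_S(u)+\beta B$. If the minimum is over $S\cap(u+V^\perp)$, where $V$ is a subspace with $N_S(u)\cap V=\{0\}$, then $-\nabla g(u)\in N_S(u)+V+\beta B$ [15, Theorems 6.42 and 8.15].

**(P3)** At $u\in S$, the function $\operatorname{dist}(\cdot,S)$ has Fréchet subdifferential $\widehat N_S(u)\cap B$ and subderivative $\operatorname{dist}(\cdot,T_S(u))$ [15, Example 8.53].

**(P4)** Every sequence of closed cones has a Painlevé–Kuratowski convergent subsequence. If $N_i\to N$, then $\sup_{\xi\in N_i\cap B}\operatorname{dist}(\xi,N)\to0$ [15, Theorems 4.10 and 4.18].

The subderivative $df(u)$ and the Fréchet subdifferential are related by $\widehat\partial f(u)=\{v\mid\langle v,\cdot\rangle\le df(u)\}$. We call $f$ *regular* at $u$ if the limiting subdifferential $\partial f(u)$ equals $\widehat\partial f(u)$. For $u\in S$ put

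$$\partial_Sf(u):=\operatorname*{Lim\,sup}_{u'\to u,\ u'\in S}\widehat\partial f(u').$$

Then $\widehat\partial f(u)\subset\partial_Sf(u)\subset\partial f(u)$, with equalities at regular points. The theorems of [11] state regularity at $x$. Their proofs also use it at the nearby points of $S$, and we read the hypothesis that way.

Following [11], $f$ is *inf-differentiable* at $x$ relative to $S$ if

$$\liminf_{\substack{z,u\to x\\ u\in S,\ z\ne u}}\frac{f(z)-f(u)-df(u)(z-u)}{\|z-u\|}=0.$$

We need only the following consequence, a form of subsmoothness [1, 19] with base points in $S$.

**(A)** For all $\varepsilon,R>0$ there is $\delta>0$ such that

$$\langle v,z-u\rangle\le f(z)-f(x)+\varepsilon\|z-u\|\tag{2.1}$$

whenever $u\in S\cap B(x,\delta)$, $z\in B(x,\delta)$, and $v\in\widehat\partial f(u)\cap RB$.

By passing to limits, (A) remains true with $\partial_Sf$ in place of $\widehat\partial f$. The next standard observation supplies our examples.

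**Lemma 2.1 (convex-composite functions).** *Let $f=H\circ G$, where $G$ maps $\mathbb R^n$ into a normed space and is strictly differentiable at $x$, and $H$ is convex and Lipschitzian. Then $f$ is Lipschitzian around $x$, regular at $x$, and inf-differentiable at $x$ relative to any set containing $x$.*

**Proof.** The Lipschitz property is clear. Given $\varepsilon>0$, for $u,z$ near $x$ and $0<t<1$ we have

$$\|G(u+t(z-u))-(1-t)G(u)-tG(z)\|\le\varepsilon t\|z-u\|.$$

Convexity of $H$ gives $df(u)(z-u)\le f(z)-f(u)+\varepsilon\operatorname{Lip}(H)\|z-u\|$. So the lower limit above is nonnegative, and it is zero by [11, Proposition 3.2], which treats $u=x$. Applying the inequality to Fréchet subgradients at points $u\to x$ gives regularity. $\square$

The set $S$ is *super-regular* at $x$ [8] if for each $\varepsilon>0$ there is $\delta>0$ such that

$$\langle\xi,q-u\rangle\le\varepsilon\|\xi\|\,\|q-u\|\quad\text{for all } u,q\in S\cap B(x,\delta),\ \xi\in N_S(u).\tag{2.2}$$

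It suffices to check this for Fréchet normals. Taking $u=x$ shows that $K:=T_S(x)$ is then convex and $N_S(x)=K^\circ$.

## 3 $\ell$-Dense Sets

This section introduces the test sets and the constants attached to them. Throughout, $1\le\ell\le n$.

**Definition 3.1 (sheets and $\ell$-density).** *An **$\ell$-sheet** at $x$ is a set $M=\{x+a+\psi(a)\mid a\in W\}$, where $W$ is an $\ell$-dimensional subspace and $\psi\colon W\to W^\perp$ is Lipschitzian, with $\psi(0)=0$ and $\operatorname{Lip}(\psi|_{W\cap rB})\to0$ as $r\downarrow0$. A set $U\subset\mathbb R^n$ is **$\ell$-dense** at $x$ if for every such $M$ there is $\delta>0$ with $M\cap B(x,\delta)\subset\operatorname{cl}(M\cap U)$.*

Sheets are Lipschitzian manifolds that are strictly smooth at $x$ in the terminology of Rockafellar [14].

**Example 3.2 (small test sets).** Each of the following sets is $\ell$-dense at every point.

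(i) The complement of a set containing no bi-Lipschitz copy of an $\ell$-dimensional ball. This covers complements of $\mathcal H^\ell$-null sets and of purely $\ell$-unrectifiable sets.

(ii) The Lebesgue null set of points with at least $\ell$ rational coordinates. Indeed, some projection onto $\ell$ coordinates is injective on $W$, and is therefore an open map on $M$ near $x$.

(iii) The set $U=\bigcup_RR(C^n)$, where $C\subset\mathbb R\setminus\mathbb Q$ is $\sigma$-compact of full measure and $R$ runs through a countable dense set of rotations. To see this, take $0\ne w\in W$ and $R$ such that no coordinate of $R^{-1}w$ vanishes. Near $x$, each $R^{-1}$-coordinate of a curve $t\mapsto x+a+tw+\psi(a+tw)$ is bi-Lipschitzian in $t$. Hence almost every point of the curve lies in $U$. This $U$ is zero-dimensional by the countable sum theorem [6, Chapter II], so it is totally disconnected.

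**Definition 3.3 (skeleton constants).** *For a closed convex cone $N$, let $\operatorname{sk}_\ell N$ be the union of $\{0\}$ and all faces of $N$ of dimension at most $n-\ell$, where $N$ counts as a face of itself. Put*

$$h_N(z):=\sup\{\langle v,z\rangle\mid v\in B\cap\operatorname{sk}_\ell N\}.$$

*For a closed convex cone $K$, let $\mathcal N(K)$ consist of $K^\circ$ and all closed convex cones contained in $\operatorname{bd}K^\circ$. Define*

$$\sigma_\ell(K):=\inf\{h_N(\nu)\mid N\in\mathcal N(K),\ \nu\in N,\ \|\nu\|=1\},\qquad\sigma_\ell(\mathbb R^n):=1.$$

**Proposition 3.4 (positivity of skeleton constants).** *Let $K$ be a closed convex cone.*

(i) *If $K$ contains an $\ell$-dimensional subspace, then $\sigma_\ell(K)=1$.*

(ii) *If $\dim K>\ell$, then $\sigma_\ell(K)>0$.*

(iii) *If $K\ne\{0\}$, then $\sigma_1(K)=\sqrt{1-r^2}$, where $r:=\max\{\operatorname{dist}(\nu,\operatorname{bd}K^\circ)\mid\nu\in K^\circ\cap B\}$.*

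**Proof.** In (i), every $N\in\mathcal N(K)$ has dimension at most $n-\ell$, so $\operatorname{sk}_\ell N=N$.

For (ii), take $e\in\operatorname{ri}K$ and an $\ell$-dimensional subspace $L\subset\operatorname{span}K\cap e^\perp$. If $v\in L\cap K^\circ$, then $e+tv\in K$ for small $t>0$, so $t\|v\|^2=\langle v,e+tv\rangle\le0$. Thus $L\cap K^\circ=\{0\}$, and $\operatorname{dist}(v,L)\ge\rho\|v\|$ on $K^\circ$ for some $\rho>0$.

Let $N\in\mathcal N(K)$ and let $\nu\in N$ be a unit vector. The closed convex set $N\cap(\nu+L)$ lies in $\rho^{-1}B$, so it has an extreme point $v$ with $\langle v,\nu\rangle\ge1$. Let $F$ be the face of $N$ with $v\in\operatorname{ri}F$. Extremality gives $\operatorname{span}F\cap L=\{0\}$. Hence $\rho v\in B\cap\operatorname{sk}_\ell N$ and $h_N(\nu)\ge\rho$.

For (iii), we have $\operatorname{sk}_1N=N$ if $N\subset\operatorname{bd}K^\circ$, while $\operatorname{sk}_1K^\circ=\operatorname{bd}K^\circ$. Now use the identity $h_N(\nu)^2+\operatorname{dist}(\nu,\operatorname{sk}_1N)^2=1$ for unit $\nu$. $\square$

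The family $\mathcal N(K)$ arises as follows.

**Lemma 3.5 (limits of normal cones).** *Let $S$ be super-regular at $x$ and $K=T_S(x)$. If $p_i\to x$ in $S$ and $N_S(p_i)\to N$, then $N\in\mathcal N(K)$. If also $p_i\ne x$ and $(p_i-x)/\|p_i-x\|\to w$, then $N\subset w^\perp$.*

**Proof.** Clearly $N$ is a closed cone in $N_S(x)=K^\circ$. Let $v_i,v_i'\in N_S(p_i)$ converge to $v,v'\in N$. By (2.2) there are $\varepsilon_i\to0$ such that $p_i$ locally minimizes $\varepsilon_i\|q-p_i\|-\langle v_i+v_i',q-p_i\rangle$ over $q\in S$. By (P2), $v_i+v_i'\in N_S(p_i)+\varepsilon_iB$. So $v+v'\in N$, and $N$ is convex.

In the second assertion, $w\in K$ gives $\langle v,w\rangle\le0$ for $v\in N$, and (2.2) with $q=x$ gives the reverse inequality. Thus $N\subset K^\circ\cap w^\perp\subset\operatorname{bd}K^\circ$. If no subsequence is of this kind, then $p_i=x$ eventually and $N=K^\circ$. $\square$

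We come to the main result of the section. The idea that a normal in the relative interior of a normal cone singles out an active manifold is familiar from Burke and Moré [4] and Lewis [7]. Sorting points by the dimension of their normal cones is classical for sets of positive reach [5, 12]. Here no manifold is given, and we have to construct one inside $S$.

**Theorem 3.6 (approximation of skeleton normals).** *Let $S$ be super-regular at $x$, and let $U$ be $\ell$-dense at $x$. Suppose that $p_i\to x$ in $S$, $N_S(p_i)\to N$, $0<d_i\to0$, and $0\ne v\in\operatorname{sk}_\ell N$. Then along a subsequence there are $q_i\in S\cap U$ with $\|q_i-p_i\|<d_i$ and $\operatorname{dist}(v,N_S(q_i))\to0$.*

**Proof.** Call a sequence $u_i\in S$, indexed by an infinite subset of $\mathbb N$, *admissible* if $\|u_i-p_i\|<d_i$ and $N_S(u_i)\to N'$ with $v\in N'\subset N$. The sequence $p_i$ is admissible. Fix an admissible sequence for which $\dim N'$ is minimal. The cone $N'$ is convex by Lemma 3.5. Put $V:=(N')^\perp$, and let $\pi$ be the orthogonal projector onto $V$.

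By (P1) and (P4), there are $0<r_i<d_i-\|u_i-p_i\|$ and $\omega_i\to0$ such that

$$\operatorname{dist}(\xi,N')\le\omega_i\|\xi\|\quad\text{for all }\xi\in N_S(u),\ u\in S_i:=S\cap B(u_i,r_i).\tag{3.1}$$

In particular, $\|\pi\xi\|\le\omega_i\|\xi\|$ for these $\xi$. Minimality and (3.1) give the following property along any subsequence:

$$c_i\in S_i,\quad N_S(c_i)\to N''\ni v\quad\Longrightarrow\quad(N'')^\perp=V.\tag{3.2}$$

*Step 1: chords.* Suppose that, along a subsequence, $a_i\ne b_i$ lie in $S\cap B(u_i,r_i/2)$ and $\xi_i\in N_S(a_i)$ converge to $v$. Put $t_i:=\|b_i-a_i\|$, and suppose that $(b_i-a_i)/t_i\to\tau$ with $\langle v,\tau\rangle\ge0$. We claim that $\tau\in V$.

Let $m_i:=(a_i+b_i)/2$ and $n_i\in P_S(m_i)$. Both $a_i$ and $b_i$ are within $t_i$ of $n_i$, so (2.2) gives

$$2\|m_i-n_i\|^2=\langle m_i-n_i,a_i-n_i\rangle+\langle m_i-n_i,b_i-n_i\rangle\le o(t_i)\|m_i-n_i\|.$$

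Hence $\|m_i-n_i\|=o(t_i)$ and $(a_i-n_i)/t_i\to-\tau/2$. Using (2.2) again, we find $0<\beta_i\to0$ such that

$$\langle\xi_i,q-n_i\rangle=\langle\xi_i,q-a_i\rangle+\langle\xi_i,a_i-n_i\rangle\le\beta_i^2t_i\quad\text{for all }q\in S\cap B(n_i,t_i).$$

Let $c_i$ minimize $\beta_i\|q-n_i\|-\langle\xi_i,q-n_i\rangle$ over this set. Comparison with $q=n_i$ gives $\|c_i-n_i\|\le\beta_it_i$. So for large $i$ the ball constraint is inactive, and (P2) gives $\xi_i\in N_S(c_i)+\beta_iB$.

Since $\|c_i-m_i\|=o(t_i)$ and $t_i\le r_i$, we have $c_i\in S_i$ for large $i$. Pass to a subsequence with $N_S(c_i)\to N''$, so that $v\in N''$. The directions from $c_i$ to $b_i$ and to $a_i$ tend to $\tau$ and $-\tau$. Therefore (2.2) gives $\tau\perp N''$, and (3.2) proves the claim.

*Step 2: $\dim V\ge\ell$.* Suppose that $v\notin\operatorname{ri}N'$. Then there is a unit vector $\tau\in V^\perp\cap(N')^\circ$ with $\langle v,\tau\rangle=0$. Consider $\theta_i(t):=\operatorname{dist}(u_i+t\tau,S)$ for $0\le t\le r_i/4$. Every $q\in P_S(u_i+t\tau)$ lies in $B(u_i,r_i/2)$. Wherever $\theta_i(t)>0$, its upper right derivative is at most

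$$\langle u_i+t\tau-q,\tau\rangle/\theta_i(t)\le\omega_i$$

by (3.1). As $\theta_i$ is Lipschitzian and $\theta_i(0)=0$, we get $\theta_i(t)\le\omega_it$. Step 1 with $a_i=u_i$ and $b_i\in P_S(u_i+r_i\tau/4)$ now gives $\tau\in V$, a contradiction.

Thus $v\in\operatorname{ri}N'$, and every face of $N$ containing $v$ contains $N'$ [13, Theorem 18.1]. Since $0\ne v\in\operatorname{sk}_\ell N$, it follows that $\dim N'\le n-\ell$.

*Step 3: nearly flat graphs in $S$.* Take $i$ so large that $\omega_i<1/3$. For $s\in V$ with $\|s\|\le r_i/2$, let $q$ minimize

$$\|\pi(q-u_i)-s\|+\tfrac12\|q-u_i\|$$

over $S$. Then $\|q-u_i\|\le2\|s\|$. If $\pi(q-u_i)\ne s$, then (P2) gives $\xi\in N_S(q)$ within $1/2$ of a unit vector of $V$. This contradicts $\|\pi\xi\|\le\omega_i\|\xi\|$. So the slice $\{q\in S_i\mid\pi(q-u_i)=s\}$ has a point within $2\|s\|$ of $u_i$.

Choose $v_i\in N_S(u_i)$ with $v_i\to v$, and $0<\varepsilon_i\to0$ with $\langle v_i,q-u_i\rangle\le\varepsilon_i\|q-u_i\|$ on $S_i$. Let $y_i(s)$ be a minimizer over the slice of

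$$g_i(q):=2\varepsilon_i\|q-u_i\|-\langle v_i,q-u_i\rangle\ \ge\ \varepsilon_i\|q-u_i\|.$$

Then $\varepsilon_i\|y_i(s)-u_i\|\le2(2\varepsilon_i+\|v_i\|)\|s\|$. Hence there is a ball $Q_i\subset V$ about $0$ with $y_i(Q_i)\subset B(u_i,r_i/2)$.

For $s\in Q_i$, (P2) gives $\xi\in N_S(y_i(s))$ with $\operatorname{dist}(\xi-v_i,V)\le2\varepsilon_i$. Since $\pi v=0$ and $\|\pi\xi\|\le\omega_i\|\xi\|$, we obtain

$$\sup_{s\in Q_i}\operatorname{dist}\big(v,N_S(y_i(s))\big)\to0.\tag{3.3}$$

By Step 1, applied with the endpoints in the appropriate order, every limit of chord directions of the sets $y_i(Q_i)$ lies in $V$. Therefore $y_i(s)=u_i+s+\psi_i(s)$, where $\psi_i\colon Q_i\to V^\perp$ and $\operatorname{Lip}\psi_i\to0$.

*Step 4: gluing the graphs into a sheet.* Choose $s_i$ interior to $Q_i$ in $V$ with $c_i:=y_i(s_i)\ne x$. Along a subsequence, $N_S(c_i)$ converges and $(c_i-x)/\|c_i-x\|\to w$. Lemma 3.5, (3.2), and (3.3) give $w\in V$. Take an $\ell$-dimensional subspace $W$ with $w\in W\subset V$, and put $e_i:=P_W(c_i-x)$.

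Restricting $y_i$ to $s_i+W$ shows that $y_i(Q_i)$ contains a set

$$\Delta_i=\{x+a+\varphi_i(a)\mid a\in D_i\}.$$

Here $D_i$ is a closed ball of $W$ with center $e_i\ne0$ and positive radius at most $\|e_i\|/4$. The map $\varphi_i\colon D_i\to W^\perp$ satisfies $\operatorname{Lip}\varphi_i\le\alpha_i$ and $\|\varphi_i(e_i)\|\le\alpha_i\|e_i\|$, where $\alpha_i\to0$.

Pass to a subsequence along which $\sum\alpha_i<\infty$ and each $\|e_i\|$ is less than a quarter of its predecessor. Let $\chi_i\colon W\to[0,1]$ equal $1$ on $D_i$, vanish outside $B(e_i,\|e_i\|/2)$, and have Lipschitz constant $4/\|e_i\|$. The maps $\chi_i\cdot(\varphi_i\circ P_{D_i})$ are $6\alpha_i$-Lipschitzian, and their supports are disjoint and avoid $0$. Their sum therefore defines an $\ell$-sheet at $x$ in which each $\Delta_i$ has nonempty interior.

By $\ell$-density, there are $q_i\in\Delta_i\cap U$ for all large $i$. These points lie in $S_i$, and (3.3) completes the proof. $\square$

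## 4 Characterizations of Local Weak Sharp Minima on Test Sets

Throughout this section, $S$ is closed, $x\in S\subset L_f(x)$, and $K:=T_S(x)$. For $\eta>0$ and $u\in S$, consider the conditions

$$N_S(u)\cap\eta B\subset\partial_Sf(u),\tag{4.1}$$

$$\widehat N_S(u)\cap\eta B\subset\widehat\partial f(u),\tag{4.2}$$

$$\eta\operatorname{dist}(w,T_S(u))\le df(u)(w)\quad\text{for all }w\in\mathbb R^n.\tag{4.3}$$

We first record two simple facts, the first of which is well known.

**Lemma 4.1 (necessary conditions).**

(i) *If $0<\eta<\operatorname{wsm}(f)$, then (4.1)–(4.3) hold at all $u\in S$ near $x$.*

(ii) *If (A) holds and (4.2) holds with a fixed $\eta>0$ at all $u\in S\setminus\{x\}$ near $x$, then $S$ is super-regular at $x$.*

**Proof.** In (i), we have $f-f(x)\ge\eta\operatorname{dist}(\cdot,S)$ near $x$, with equality on $S$. So (P3) gives (4.2) and (4.3). Approximating a limiting normal by Fréchet normals, rescaled to lie in $\eta B$, gives (4.1).

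In (ii), inequality (2.1) with $z\in S$ gives (2.2) for Fréchet normals at $u\ne x$. At $u=x$ it follows from $\operatorname{dist}(q-x,K)=o(\|q-x\|)$ for $q\in S$. $\square$

Let $\eta_U(f)$ be the supremum of those $\eta>0$ for which (4.1) holds at all $u\in S\cap U$ near $x$, with $\eta_U(f):=0$ if there are none.

**Theorem 4.2 (dual characterization on $\ell$-dense sets).** *Let (A) hold, and let $U$ be $\ell$-dense at $x$. Suppose that $\dim K>\ell$ or that $K$ contains an $\ell$-dimensional subspace. Then $x$ is a local weak sharp minimum of $f$ if and only if both of the following hold:*

(a) *$S$ is super-regular at $x$.*

(b) *There are $\eta,\delta>0$ such that (4.1) holds for all $u\in S\cap U\cap B(x,\delta)$.*

*In this case*

$$\sigma_\ell(K)\,\eta_U(f)\le\operatorname{wsm}(f)\le\eta_U(f).\tag{4.4}$$

*In particular, $\operatorname{wsm}(f)=\eta_U(f)$ if $K$ contains an $\ell$-dimensional subspace.*

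**Proof.** Necessity and the upper estimate follow from Lemma 4.1.

Assume (a), and let (b) hold with constant $\eta$. We may suppose that $x\notin\operatorname{int}S$. Take $z_i\to x$, $z_i\notin S$, along which the quotient defining $\operatorname{wsm}(f)$ tends to its lower limit. Choose $p_i\in P_S(z_i)$ and put $t_i:=\|z_i-p_i\|$. Along a subsequence, $(z_i-p_i)/t_i\to\nu$ and $N_S(p_i)\to N$. Then $\nu\in N$, and $N\in\mathcal N(K)$ by Lemma 3.5.

Fix $0\ne v\in B\cap\operatorname{sk}_\ell N$. Theorem 3.6 with $d_i=t_i/i$ gives, along a further subsequence, points $q_i\in S\cap U$ with $\|q_i-p_i\|=o(t_i)$ and normals $v_i\in N_S(q_i)$ with $v_i\to v$. After rescaling we may assume $\|v_i\|\le1$. Then $\eta v_i\in\partial_Sf(q_i)$, so (A) yields

$$f(z_i)-f(x)\ge\eta\langle v_i,z_i-q_i\rangle-o(t_i).$$

Dividing by $t_i$, we obtain

$$\operatorname{wsm}(f)\ge\eta\langle v,\nu\rangle\quad\text{for all }0\ne v\in B\cap\operatorname{sk}_\ell N.\tag{4.5}$$

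The assumption on $K$ has not been used so far. By Proposition 3.4 it gives $h_N(\nu)\ge\sigma_\ell(K)>0$. Taking the supremum over $v$ in (4.5), we get $\operatorname{wsm}(f)\ge\eta\sigma_\ell(K)>0$. $\square$

Condition (a) cannot be dropped. Let $S\subset\mathbb R^2$ consist of $x=0$ and the points $j^{-1}(\cos(2\pi m/j),\sin(2\pi m/j))$ with $j,m\in\mathbb N$, and let $f\ge0$ be smooth with zero set $S$. Then $K=\mathbb R^2$, and (b) is vacuous for the $1$-dense set $U=\mathbb R^2\setminus S$. However, (1.1) fails.

The other cone conditions of [11] can be restricted to $U$ in the same way.

**Theorem 4.3 (primal and further dual characterizations).** *Theorem 4.2, including (4.4), remains valid when (4.1) is replaced, in (b) and in the definition of $\eta_U(f)$, as follows.*

(i) *By (4.2) or (4.3), provided that each $u\in S\cap U$ near $x$ either satisfies $N_S(u)=\widehat N_S(u)$ or is interior to $S\cap U$ relative to $S$.*

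(ii) *By either of the conditions*

$$\overline N_S(u)\cap\eta B\subset\partial f(u),\qquad\eta\operatorname{dist}(\cdot,\widehat T_S(u))\le df(u),\tag{4.6}$$

*provided that $f$ is regular at each $u\in S\cap U$ near $x$.*

**Proof.** It suffices to show that each condition implies (4.1) on $S\cap U$ near $x$ with the same $\eta$, and that each holds there when $0<\eta<\operatorname{wsm}(f)$.

For a cone $T$ and $v\in T^\circ$ we have $\langle v,w\rangle\le\|v\|\operatorname{dist}(w,T)$. Hence (4.3) implies (4.2), and the second condition in (4.6) implies the first. Under the proviso in (i), (4.2) implies (4.1), either directly or by taking limits. Under the proviso in (ii), the first condition in (4.6) implies (4.1).

Now let $0<\eta<\operatorname{wsm}(f)$. Lemma 4.1 settles (i). In (ii), since $f$ is constant on $S$, it gives

$$N_S(u)\cap\eta B\subset\partial_Sf(u)=\widehat\partial f(u)\subset\widehat N_S(u).$$

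By (P1), the three normal cones at $u$ coincide, as do the two tangent cones. So (4.6) follows from (4.2) and (4.3). $\square$

The choice $U=\mathbb R^n\setminus\{x\}$ strengthens [11, Theorems 4.3 and 4.4]. Super-regularity need not be assumed here.

**Theorem 4.4 (mixed characterizations).** *Let (A) hold, and let (4.2) or (4.3) hold with a fixed $\eta>0$ at all $u\in S\setminus\{x\}$ near $x$.*

(i) *If $K$ does not lie in a ray, then $x$ is a local weak sharp minimum, and $\operatorname{wsm}(f)\ge\eta\sigma_1(K)$.*

(ii) *If $K=\mathbb R_+e$ with $\|e\|=1$, then $x$ is a local weak sharp minimum if and only if $df(x)(-e)>0$.*

**Proof.** By Lemma 4.1, $S$ is super-regular at $x$, so $K$ is convex. The set $U=\mathbb R^n\setminus\{x\}$ is open and $1$-dense, and (4.1) holds on $S\cap U$ near $x$. In (i), either $K$ is a line or $\dim K\ge2$, so Theorem 4.2 applies.

In (ii), necessity follows from (4.3) at $x$. For sufficiency, take $p_i,N,\nu$ as in (4.5) with $\ell=1$. If $p_i\ne x$ infinitely often, then $\dim N<n$ by Lemma 3.5, and we may take $v=\nu$ in (4.5). Otherwise $p_i=x$ eventually, $N=K^\circ$, and $\operatorname{sk}_1N=e^\perp$. Then (4.5) gives $\operatorname{wsm}(f)>0$ unless $\nu=-e$. In that last case $\operatorname{wsm}(f)\ge df(x)(-e)>0$. $\square$

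If $K=\{0\}$, then $x$ is isolated in $S$, and the classical criterion $df(x)(w)>0$ for all $w\ne0$ applies. Condition (4.2) at $u=x$ supplies the extra inequality in this case and in case (ii). So the cone criteria of [11, Theorems 4.1 and 4.2] are recovered as well.

We next show that $\ell$-density is also necessary.

**Theorem 4.5 (complete description of test sets).** *Let $1\le\ell<n$, $x\in\mathbb R^n$, and $U\subset\mathbb R^n$. The following are equivalent.*

(i) *$U$ is $\ell$-dense at $x$.*

(ii) *For every pair $(f,S)$ satisfying (A), with $S$ super-regular at $x$ and $\dim T_S(x)>\ell$, the condition $\eta_U(f)>0$ implies that $x$ is a local weak sharp minimum.*

(iii) *The implication in (ii) holds for those pairs in which, moreover, $S=L_f(x)$ and $f$ is locally Lipschitzian, inf-differentiable at $x$, and regular at $x$ and on $S\cap U$.*

**Proof.** Theorem 4.2 gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is trivial.

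Suppose that (i) fails, and let $x=0$. There is a sheet, given by $\psi\colon W\to W^\perp$, and there are closed balls $D_i\subset W\setminus\{0\}$ of positive radius converging to $0$, over which the sheet misses $U$. Composing $\psi$ with the projection onto a small ball and discarding finitely many $D_i$, we may assume $\operatorname{Lip}\psi\le1/8$.

We first build a flat example. Write $z=(a,b,c)\in W\times\mathbb R\times\mathbb R^{n-\ell-1}$ and $Z:=\bigcup_iD_i\times\{0\}\times\{0\}$. Let $\theta\ge0$ be a smooth function on $W$ that is positive exactly on $\bigcup_i\operatorname{int}D_i$. Put

$$g(a,b,c):=\|c\|+\max\{b-\theta(a),\,[b]_+^2\}.$$

Its zero set is $S_0=\{b\le0,\ c=0\}$. Since $\nabla\theta=0$ wherever $\theta=0$,

$$N_{S_0}(z)\cap B\subset\widehat\partial g(z)\quad\text{for all }z\in S_0\setminus Z.\tag{4.7}$$

For $a\in\operatorname{int}D_i$ and small $b>0$ we have $g(a,b,0)=b^2$. So $0$ is not a local weak sharp minimum of $g$.

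We now move $Z$ onto the sheet. Let $\rho\ge0$ be smooth on $\mathbb R^n$, with zero set $Z\cup\{0\}$ and $\|\nabla\rho\|\le1$. Let $\chi$ be a smooth probability density supported in $W\cap B$. Define

$$\Psi(z):=\int_W\psi(a-\rho(z)y)\,\chi(y)\,dy,\qquad\Phi(z):=z+\Psi(z).$$

The map $\Psi$ is smooth where $\rho>0$ and equals $\psi(a)$ where $\rho=0$. Moreover,

$$\operatorname{Lip}(\Psi|_{rB})\le2\operatorname{Lip}(\psi|_{W\cap2rB})\le1/4.$$

Thus $\Phi$ is a bi-Lipschitz homeomorphism of $\mathbb R^n$ and a local diffeomorphism off $Z\cup\{0\}$. Both $\Phi$ and $\Phi^{-1}$ have strict derivative $I$ at $0$, and $\Phi(Z)\cap U=\emptyset$.

Put $f:=g\circ\Phi^{-1}$ and $S:=\Phi(S_0)$. Then $T_S(0)=S_0$ has dimension $\ell+1$. The function $g$ is a convex Lipschitzian function of the $C^1$ map $(c,\,b-\theta(a),\,[b]_+^2)$. Hence Lemma 2.1 gives all the properties of $f$ listed in (iii). It also applies to $\operatorname{dist}(\Phi^{-1}(\cdot),S_0)$, which has zero set $S$ and a local weak sharp minimum at $0$. By Lemma 4.1, $S$ is super-regular at $0$.

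At the preimage of any $u\in S\cap U$, the map $\Phi$ is strictly differentiable with $\|\nabla\Phi-I\|\le1/4$. Changing variables in (4.7) gives (4.1) at $u$ with $\eta=4/5$. Since $\Phi$ is bi-Lipschitzian, $0$ is not a local weak sharp minimum of $f$. Thus (iii) fails. $\square$

Finally, the factor in (4.4) cannot be improved for any prescribed tangent cone.

**Theorem 4.6 (best constants).** *Let $K\ne\mathbb R^n$ be a closed convex cone with $\sigma:=\sigma_\ell(K)>0$, and let $\sigma'>\sigma$. There are a set $U$ that is $\ell$-dense at $x=0$ and a function $f\ge0$ such that:*

- *$f$ is locally Lipschitzian, regular, and inf-differentiable everywhere;*
- *$S:=f^{-1}(0)$ is super-regular at $0$, and $T_S(0)=K$;*
- *$\eta_U(f)\ge1$ and $\operatorname{wsm}(f)<\sigma'$.*

**Proof.** Choose $N\in\mathcal N(K)$ and a unit vector $\nu\in N$ with $h_N(\nu)<\sigma'$. Put $h:=h_N$ and $C:=N^\circ\supset K$. The function $h$ is convex and $1$-Lipschitzian, and $0\le h\le\operatorname{dist}(\cdot,C)$.

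For $z\in\mathbb R^n$ and $p=P_C(z)$, the face $F:=N\cap p^\perp$ contains $z-p$ and belongs to $\mathcal N(K)$. Hence

$$h(z)\ge h_F(z)=h_F(z-p)\ge\sigma\operatorname{dist}(z,C).$$

So $N_C(u)\cap\sigma B\subset\partial h(u)$ for all $u\in C$.

Let $E:=\{u\in C\mid\dim N_C(u)>n-\ell\}$ and $U:=\mathbb R^n\setminus(E\cup\{0\})$. For $u\in C\cap U$, the face $N_C(u)=N\cap u^\perp$ lies in $\operatorname{sk}_\ell N$, so $N_C(u)\cap B\subset\partial h(u)$. The set $U$ is $\ell$-dense. Indeed, by Rademacher's theorem, a nonempty open piece of a sheet lying in $C$ has an $\ell$-dimensional tangent plane at some $u\ne0$, and then $u\notin E$.

If $N=K^\circ$, take $f:=h$. Then $S=K$, $\eta_U(f)\ge1$, and $\operatorname{wsm}(f)\le h(\nu)$.

Otherwise $N\subset\operatorname{bd}K^\circ$. Supporting $K^\circ$ at a point of $\operatorname{ri}N$ gives $0\ne w\in K$ with $N\subset w^\perp$. Put

$$\gamma(z):=\operatorname{dist}(z,K)-\|z\|^2,\qquad f:=h+[\gamma]_+.$$

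Lemma 2.1 applies at every point with $G(z)=(z,\|z\|^2)$. We have $K\subset S=\{z\in C\mid\gamma(z)\le0\}$, so $T_S(0)=K$. Near $tw$ with $t>0$, we have $f=h$ and $S=C$. For small $s>0$, therefore, $f(tw+s\nu)=sh(\nu)$ and $\operatorname{dist}(tw+s\nu,S)=s$. Thus $\operatorname{wsm}(f)\le h(\nu)$.

It remains to verify the test. Let $u\in S$ with $0<\|u\|<1/2$. If $\gamma(u)<0$, then again $f=h$ and $S=C$ near $u$. If $\gamma(u)=0$, then $u\notin K$, and $\gamma$ is $C^1$ near $u$ with $\nabla\gamma(u)=e-2u$, where $e:=(u-P_Ku)/\operatorname{dist}(u,K)$. Since $P_Ku\in C$, each $v\in N_C(u)$ has $\langle v,e\rangle\ge0$. Consequently

$$\|v+\lambda\nabla\gamma(u)\|\ge(1-2\|u\|)\max\{\|v\|,\lambda\}\quad\text{for all }\lambda\ge0.\tag{4.8}$$

This verifies the qualification condition of [15, Theorem 6.14], which gives $N_S(u)=N_C(u)+\mathbb R_+\nabla\gamma(u)$. Also $\widehat\partial f(u)\supset\partial h(u)+[0,1]\nabla\gamma(u)$.

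By (4.8), conditions (4.1) and (4.2) hold at $u$ with $\eta=\sigma(1-2\|u\|)$, and with $\eta=1-2\|u\|$ if $u\in U$. The first fact gives super-regularity by Lemma 4.1. The second gives $\eta_U(f)\ge1$. $\square$

## 5 Applications to Semi-Infinite Programming and Complementarity

Consider the program of minimizing $f_0(z)$ subject to $g(z,s)\le0$ for all $s\in\Omega$. Here $f_0$ and $g$ are continuously differentiable, and $\Omega\subset\mathbb R^m$ is compact. Let $X$ be the feasible set, let $x\in X$, and let $\mu$ be a finite Borel measure on $\Omega$. As in [11], $x$ is a *SIP local weak sharp minimum* if (1.1) holds for

$$f(z):=f_0(z)+\int_\Omega[g(z,s)]_+\,d\mu(s),\qquad S:=L_{f_0}(x)\cap X.$$

Put $\Omega_0(u):=\{s\in\Omega\mid g(u,s)=0\}$.

**Theorem 5.1 (SIP local weak sharp minima).** *Let $\dim T_S(x)>\ell$, and let $U$ be $\ell$-dense at $x$. Then $x$ is a SIP local weak sharp minimum if and only if $S$ is super-regular at $x$ and there are $\eta,\delta>0$ such that*

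$$\eta\operatorname{dist}(w,\widehat T_S(u))\le\langle\nabla f_0(u),w\rangle+\int_{\Omega_0(u)}[\langle\nabla_zg(u,s),w\rangle]_+\,d\mu(s)$$

*for all $u\in S\cap U\cap B(x,\delta)$ and $w\in\mathbb R^n$. In this case $\operatorname{wsm}(f)\ge\eta\sigma_\ell(T_S(x))$.*

**Proof.** Lemma 2.1 applies at every point with $G(z)=(f_0(z),g(z,\cdot))\in\mathbb R\times C(\Omega)$. By dominated convergence, the right-hand side above equals $df(u)(w)$ for feasible $u$. Now apply Theorem 4.3(ii). $\square$

For example, if $S$ is a finite union of $C^1$ manifolds, all those of dimension less than $\dim T_S(x)-1$ can be left out of the test.

Next let $S$ be the solution set of the complementarity problem

$$z\ge0,\quad F(z,s)\ge0,\quad z^TF(z,s)=0\quad\text{for all }s\in\Omega,$$

where $F\colon\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ is continuously differentiable. The squared residual of [11] has zero subderivative at solutions, so we work with

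$$r(z):=\max_{s\in\Omega,\ 1\le j\le n}\max\{0,\,-z_j,\,-F_j(z,s),\,z^TF(z,s)\}.$$

For $u\in S$, let $A(u)$ be the set of gradients at $u$ of those functions under the maximum that vanish at $u$.

**Theorem 5.2 (local error bounds for complementarity problems).** *Let $x\in S$, let $\dim T_S(x)>\ell$, and let $U$ be $\ell$-dense at $x$. Then $r\ge c\operatorname{dist}(\cdot,S)$ near $x$ for some $c>0$ if and only if $S$ is super-regular at $x$ and there are $\eta,\delta>0$ with*

$$N_S(u)\cap\eta B\subset\operatorname{co}A(u)\quad\text{for all }u\in S\cap U\cap B(x,\delta).$$

**Proof.** Lemma 2.1 applies to $r$ at every point, and $\partial r(u)=\operatorname{co}A(u)$ by [15, Theorem 10.31]. The assertion is now Theorem 4.2. $\square$

## 6 Concluding Remarks

For inf-differentiable functions whose solution sets are super-regular and have tangent cones of dimension greater than $\ell$, the valid test sets are exactly the $\ell$-dense ones. The largest loss in the modulus over these sets is given by $\sigma_\ell$.

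Three questions remain open here. The necessity in Theorem 4.5 concerns the whole class, and narrower classes such as convex functions may admit more test sets. We have not described the test sets for which super-regularity follows from the test itself, as it does for $\mathbb R^n\setminus\{x\}$. Finally, the proof of Theorem 3.6 uses compactness and minimality of dimension, so it does not extend directly to Banach spaces.
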